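# ON THE STATIONARY VALUES OF THE CIRCLE FITTING AND GPS LOCALIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares circle fitting for points of $\mathbb{R}^n$ that do not lie in a hyperplane, together with the more general GPS localization problem. Beck and Pan showed that the minimum $f^*$ of the objective $f$ is attained once $f$ takes a value below its lower limit at infinity, $f_{\rm liminf}$, which for circle fitting is the optimal value of orthogonal regression. We show that this number also controls global optimality. Every stationary point $x$ of the circle fitting problem satisfies $f(x)-f^*\le 4f(x)^2/f_{\rm liminf}$. If the points lie on a circle, every stationary point other than the center satisfies $f(x)\ge\frac45 f_{\rm liminf}$. In each dimension $n\ge2$ both constants are optimal, and they are the two ends of a trade-off curve that we determine exactly. For GPS localization no fixed fraction of $f_{\rm liminf}$ plays this role. There we prove a bound for stationary points with positive bias, which applies when the pseudoranges vary sufficiently little relative to the satellite positions and is sharp for exact data. Finally, we give a computable certificate of global optimality. It implies that the fixed point method for circle fitting, started at the squared least squares solution, converges to the global minimizer if some center has value at most $f_{\rm liminf}/225$ and every point is within half a radius of the corresponding circle.

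**Key words.** circle fitting, GPS localization, orthogonal regression, spurious local minima, global optimality conditions, fixed point method

**AMS subject classifications.** 90C26, 90C46, 65D10

## 1. Introduction.

In GPS localization, a position $x\in\mathbb{R}^n$ and a clock bias $r$ are estimated from pseudoranges $d_i\approx\|x-a_i\|-r$ to known points $a_1,\dots,a_m$. After the normalization $\min_i d_i=0$, the least squares (LS) formulation of Beck and Pan [2] is

$$
f^*=\inf_x\Big\{f(x):=\min_{r\ge0}\sum_{i=1}^m(\|x-a_i\|-d_i-r)^2\Big\}. \tag{GPS$_{\rm ls}$}
$$

When all $d_i$ vanish, this is the geometric circle fitting problem $({\rm CF_{ls}})$. As in [2], a "circle" is a sphere in $\mathbb{R}^n$.

The function $f$ is neither convex nor coercive. Beck and Pan computed $f_{\rm liminf}=\liminf_{\|x\|\to\infty}f(x)$ and showed that for $({\rm CF_{ls}})$ it is the sum of squared distances from the points to the best hyperplane. They used the test $f(x)<f_{\rm liminf}$ to guarantee that a minimizer exists and that a fixed point method stays bounded. The limit points of that method are stationary, but may fail to be optimal. This suggests a question about the same test. *If a stationary circle fits the data better than every hyperplane, by a given factor, how far can it be from the best circle?*

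Earlier work on circle fitting does not seem to address this. Nievergelt [13] studied the existence and sensitivity of the best circle. Chernov and Lesort [6] constructed data with several minimizers, and observed experimentally that nonglobal local minima are very rare for points near an arc; see also [5]. The algorithm of [1] is designed to avoid divergence, but aims at a local minimizer. In fixed dimension, Har-Peled [8] approximates $f^*$ within a factor $1+\varepsilon$ by methods of computational geometry.

The closest results that we know concern localization. Liu, Pun, and So [12] proved, under assumptions on the noise, that the range-difference LS objective is strongly convex near an optimal solution, so that suitably initialized local methods find it. Pun and So [15, 16] proved strong convexity results for ranges without a bias. For objectives built from *squared* ranges, there are global solvers [2, 11] and duality certificates [7]. Boutin and Kemper [4] studied uniqueness for exact pseudoranges. Our main bounds differ from these results in that they concern the unsquared objective and use no noise model and no closeness to a solution. Their constants are independent of $m$ and $n$.

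Section 2 sets up the problem and derives two identities. In section 3 we bound $f^*$ from below in terms of a stationary value. For circle fitting, a stationary point with $\tau=f(x)/f_{\rm liminf}<\frac45$ satisfies

$$
f^*\ge\Big(\frac{4-5\tau}{4+3\tau}\Big)^2f(x). \tag{1.1}
$$

This is a special case of a bound for $({\rm GPS_{ls}})$ that holds at stationary points with positive bias, under a condition on the spread of the pseudoranges (Theorem 3.2). For circle fitting we also find the exact relation between $f(x)$, $f^*$, and $f_{\rm liminf}$ (Theorem 3.5). Section 4 shows that this relation is optimal for every $n\ge2$, even among strict local minimizers. In particular, the threshold for exact data is $\frac45$ and not $1$. In section 5 we derive a certificate of exact global optimality. We use it to give explicit conditions under which the fixed point method of [2] solves the LS problem globally, with function values converging linearly.

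## 2. Problem formulation.

Let $A$ be the $m\times n$ matrix with rows $a_i^T$, let $\mathcal A=\{a_1,\dots,a_m\}$, and let $P=I-\frac1m\mathbf 1\mathbf 1^T$. Repeated points are allowed. The following assumption of [2] is in force throughout.

*Assumption* A. The points $a_1,\dots,a_m$ do not lie in a hyperplane.

The data enter our bounds through two numbers,

$$
L=\min_{\|z\|=1}\|PAz\|>0,\qquad D=\|Pd\|.
$$

Thus $L^2$ is the optimal value of orthogonal regression, and $D$ is the spread of the pseudoranges. By [2, Proposition 4.1], $f_{\rm liminf}=\min_{\|z\|=1}\|P(Az+d)\|^2$. Hence

$$
\sqrt{f_{\rm liminf}}\ge L-D,\qquad\text{and}\qquad f_{\rm liminf}=L^2\ \text{ when } d=0. \tag{2.1}
$$

Let $\rho(x)\in\mathbb{R}^m$ have components $\rho_i(x)=\|x-a_i\|$, with mean $\bar\rho(x)$ and minimum $\rho_{\min}(x)$. The optimal bias at $x$ is $r(x)=[\bar\rho(x)-\frac1m\sum_i d_i]_+$. The functions $\bar\rho$, $\rho_{\min}$, and $r$ are 1-Lipschitz. Put

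$$
e(x)=P(\rho(x)-d).
$$

Then $f(x)\ge\|e(x)\|^2$ for all $x$, with equality when $r(x)>0$.

We call $x$ *regular* if $x\notin\mathcal A$ and $r(x)>0$. **A stationary point will always mean a regular point with $\nabla f(x)=0$.** The condition $r(x)>0$ always holds in circle fitting. Since some $d_j$ is zero, it also holds whenever $f(x)<\rho_{\min}(x)^2$. At a point of $\mathcal A$ with $r>0$, the function $f$ has a concave kink and hence a descent direction (cf. [2, Lemma 5.1]). So every local minimizer of $({\rm CF_{ls}})$ is stationary in our sense.

At a regular point let $u_i=(a_i-x)/\rho_i(x)$, with mean $\bar u$. Differentiating $f=\|e\|^2$ gives

$$
\tfrac12\nabla f=-\sum_i e_iu_i,\qquad
\tfrac12\nabla^2f=\sum_i(u_i-\bar u)(u_i-\bar u)^T+\sum_i\frac{e_i}{\rho_i}(I-u_iu_i^T). \tag{2.2}
$$

### 2.1. Comparing two positions.

Subtracting the equations of two circles gives the equation of their radical hyperplane. We use a quantitative form of this classical fact. For $x\ne y$ define

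$$
h=\|y-x\|,\qquad z=\frac{y-x}{h},\qquad c=PAz,\qquad \Delta=e(x)-e(y),
$$

$$
S=\frac{\bar\rho(x)+\bar\rho(y)}{h},\qquad \delta_i=\frac{\rho_i(y)-\rho_i(x)}{h}.
$$

This notation is used whenever two points are compared. By the definition of $L$ and the triangle inequality,

$$
\|c\|\ge L,\qquad|\delta_i|\le1,\qquad 0<S\le1+\frac{2\bar\rho(x)}{h}. \tag{2.3}
$$

**Lemma 2.1.** *For $x\neq y$ let $w=P\operatorname{diag}(\delta)\,(P\rho(x)+P\rho(y))$. Then*

$$
2c=S\Delta-w,\qquad \|w\|\le\|e(x)+e(y)\|+2D.
$$

*Proof.* Expanding $\rho_i(y)^2-\rho_i(x)^2$ and dividing by $h$ gives

$$
\delta_i\,(\rho_i(x)+\rho_i(y))=h-2z^T(a_i-x). \tag{2.4}
$$

Substitute $\rho(x)+\rho(y)=P\rho(x)+P\rho(y)+Sh\mathbf 1$ and apply $P$. Since $hP\delta=-\Delta$, the result is $w-S\Delta=-2c$. The norm bound holds because $P$ and $\operatorname{diag}(\delta)$ have norm at most one and $P\rho=e+Pd$. ∎

In particular, two distinct zeros of $f$ force $L\le D$. So $f$ has at most one zero when $L>D$.

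**Lemma 2.2.** *Let $x$ be regular and $y\ne x$. Put $e=e(x)$, $b=P\rho(x)$, and $\gamma_i=z^Tu_i\in[-1,1]$. Then $\|b\|\le\sqrt{f(x)}+D$ and*

$$
e^Tc=\sum_i e_ib_i\gamma_i-\tfrac12\bar\rho(x)\,z^T\nabla f(x).
$$

*Proof.* The first claim follows from $b=e+Pd$. Since $\sum_ie_i=0$,

$$
e^Tc=\sum_ie_i\,z^T(a_i-x)=\sum_ie_i\,(b_i+\bar\rho(x))\,\gamma_i ,
$$

and (2.2) completes the proof. ∎

## 3. Bounds on the stationary values.

For a regular point $x$ we write

$$
\alpha=\sqrt{f(x)},\qquad M=\alpha+D,\qquad N=\frac\alpha2+D. \tag{3.1}
$$

### 3.1. The GPS localization problem.

Lemma 2.1 says that $c$ is close to the line spanned by $\Delta$. At a stationary point, Lemma 2.2 bounds the component of $c$ along $e(x)$. If $y$ is much better than $x$, then $\Delta$ is nearly parallel to $e(x)$, and the two facts together bound $\|c\|$. The unknown distance between $x$ and $y$ drops out.

**Lemma 3.1.** *Let $x$ be stationary and let $\|e(y)\|<\alpha$. Let $\theta$ be the angle between $e(x)$ and $\Delta$, and let $W=\frac12\|e(x)+e(y)\|+D$. Then $0\le\theta<\pi/2$, $\ \alpha\sin\theta\le\|e(y)\|$, and*

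$$
L^2\cos^2\theta\le M^2+W^2+2MW\sin\theta. \tag{3.2}
$$

*Proof.* The angle is acute because $e(x)^T\Delta\ge\alpha(\alpha-\|e(y)\|)>0$. The distance from $e(x)$ to the line $\mathbb{R}\Delta$ is $\alpha\sin\theta$, and it is at most $\|e(x)-\Delta\|=\|e(y)\|$.

Write

$$
c=\lambda\frac{\Delta}{\|\Delta\|}+c_\perp,\qquad \frac{e(x)}{\alpha}=\cos\theta\,\frac{\Delta}{\|\Delta\|}+e_\perp,
$$

where $c_\perp$ and $e_\perp$ are orthogonal to $\Delta$. Then $\|e_\perp\|=\sin\theta$, and $\|c_\perp\|\le\frac12\|w\|\le W$ by Lemma 2.1. Lemma 2.2 and the Cauchy–Schwarz inequality give $|e(x)^Tc|\le\alpha M$. Therefore $|\lambda|\cos\theta\le M+W\sin\theta$, and

$$
L^2\le\|c\|^2\le W^2+\frac{(M+W\sin\theta)^2}{\cos^2\theta},
$$

which is (3.2). ∎

**Theorem 3.2.** *Let $x$ be a stationary point of $({\rm GPS_{ls}})$, so that in particular $r(x)>0$. If $L^2>M^2+N^2$, then*

$$
\sqrt{f^*}\ \ge\ \frac{L^2-N^2-M^2}{L^2-N^2+M^2}\,\sqrt{f(x)}. \tag{3.3}
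$$

*Proof.* We may assume $\alpha>0$. The fraction in (3.3) is less than one, and $f(y)\ge\|e(y)\|^2$. It thus suffices to bound $\varphi=\|e(y)\|/\alpha$ from below by this fraction for every $y$ with $\varphi<1$.

In Lemma 3.1 we have $\sin\theta\le\varphi$ and $W\le W_1:=N+\alpha\varphi/2$. Hence

$$
\begin{aligned}
(1-\varphi^2)L^2&\le M^2+W_1^2+2MW_1\varphi\\
&=(1+\varphi)\big[M^2+N^2+(M^2-N^2)\varphi\big]-\tfrac12\alpha^2\varphi(1-\varphi),
\end{aligned}
$$

where the equality follows by expanding and using $M-N=\alpha/2$. Drop the last term and divide by $1+\varphi$ to get

$$
(1-\varphi)L^2\le M^2+N^2+(M^2-N^2)\varphi.
$$

Solving for $\varphi$ gives the claim. ∎

If $f^*=0<f(x)$, then (3.3) fails, so $M^2+N^2\ge L^2$. Solving this quadratic inequality for $\alpha$ gives the following.

**Corollary 3.3** (exact data). *If $f^*=0$ and $L>\sqrt2\,D$, then every stationary point with $f(x)>0$ satisfies*

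$$
\sqrt{f(x)}\ge\tfrac25\Big(\sqrt{5L^2-D^2}-3D\Big)>0.
$$

*Example* 3.1. In units of 1000 km, place a user at the origin and satellites at $(0,0,20)$, $(\pm24,0,7)$, and $(0,\pm24,7)$. These distances are of the size found in GPS. Exact measurements give $d=(0,5,5,5,5)$, so $D^2=20$ and $L^2=135.2$. By Corollary 3.3, every stationary point other than the true position has a residual norm above 4800 km.

### 3.2. The circle fitting problem.

When $d=0$ we have $M=\alpha$, $N=\alpha/2$, and $L^2=f_{\rm liminf}$.

**Corollary 3.4.** *Let $x$ be a stationary point of $({\rm CF_{ls}})$ and let $\tau=f(x)/f_{\rm liminf}$.*

(a) *If $\tau<\frac45$, then (1.1) holds. If in addition the points lie on a circle, then $x$ is its center.*

(b) $f(x)-f^*\le4f(x)^2/f_{\rm liminf}$.

(c) *If $f^*\le f_{\rm liminf}/100$, then either $f(x)\le1.05f^*$ or $f(x)>0.64f_{\rm liminf}$.*

*Proof.* Part (a) is Theorem 3.2, together with the fact that $f$ has at most one zero.

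Part (b) is trivial for $\tau\ge\frac14$. For smaller $\tau$, (1.1) gives $f^*\ge(1-2\tau)^2f(x)\ge(1-4\tau)f(x)$.

For (c), let $\beta=\sqrt{f^*}\le L/10$ and $\psi(s)=s^2(5s+3\beta)-4L^2(s-\beta)$. If $\alpha\le0.8L$, then (1.1) says that $\psi(\alpha)\ge0$. But $\psi$ is convex on $[0,\infty)$, and

$$
\psi(\sqrt{1.05}\,\beta)\le(0.086-0.098)L^2\beta\le0,\qquad\psi(0.8L)\le(2.752-2.8)L^3<0.
$$

So $\psi<0$ on $(\sqrt{1.05}\,\beta,\,0.8L]$, and $\alpha$ cannot lie there. ∎

Inequality (1.1) gives up a little in exchange for a closed form. To state the exact relation, define for complex $|\zeta|<1$ and $0\le\varphi<1$

$$
F(\zeta)=1+\left(\frac{|1-\zeta^2|+2|\operatorname{Im}\zeta|}{2(1-\operatorname{Re}\zeta)}\right)^2,\qquad
\Lambda(\varphi)=\max_{|\zeta|\le\varphi}F(\zeta).
$$

The function $\Lambda$ is continuous and nondecreasing, and $\Lambda(0)=\frac54$.

**Theorem 3.5.** *If $x$ is a stationary point of $({\rm CF_{ls}})$ with $f(x)>f^*$, then*

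$$
f_{\rm liminf}\le\Lambda\Big(\sqrt{f^*/f(x)}\Big)\,f(x).
$$

*Proof.* Let $f(y)<f(x)$. Embed the span of $e(x)$ and $e(y)$ isometrically in $\mathbb{C}$, so that $e(x)=\alpha$ and $e(y)=\alpha\zeta$. Then $|\zeta|^2=f(y)/f(x)$, and in Lemma 3.1

$$
\cos\theta=\frac{1-\operatorname{Re}\zeta}{|1-\zeta|},\qquad\sin\theta=\frac{|\operatorname{Im}\zeta|}{|1-\zeta|},\qquad W=\frac\alpha2|1+\zeta|.
$$

Inequality (3.2) now reads

$$
L^2\le\alpha^2+\frac{(W+\alpha\sin\theta)^2}{\cos^2\theta}=\alpha^2F(\zeta)\le\alpha^2\Lambda(|\zeta|).
$$

Let $f(y)\to f^*$ and use the continuity of $\Lambda$. ∎

## 4. Sharpness of the bounds.

We call a stationary point with a positive definite Hessian a *nondegenerate local minimizer*. A small example already shows that $f(x)<f_{\rm liminf}$ does not imply optimality, even for exact data.

*Example* 4.1. Take the points $(\pm13,0)$ and three copies of each of $(5,\pm12)$. They lie on a circle of radius 13. Their distances from $x=(16.9,0)$ are $3.9$, $29.9$, and $16.9$ (six times). By (2.2), $\nabla f(x)=0$, and $\frac12\nabla^2f(x)$ is diagonal with entries

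$$
\frac32\Big(\frac{5}{16.9}\Big)^2>0,\qquad \frac{864}{16.9^2}-\frac{13}{3.9}+\frac{13}{29.9}>0.12.
$$

So $x$ is a nondegenerate local minimizer, and $f^*=0<f(x)=338<375.5=f_{\rm liminf}$.

### 4.1. A family of instances.

The extremal instances have the same shape as this example: two light clusters on an axis and a heavy ring around it. Let $n\ge2$, and let $v_1,\dots,v_n$ be the standard basis. Choose $t\in(0,1]$, rationals $\mu_1,\mu_2>0$ with sum one, and reals $p_1,p_2,g_1,g_2$ such that

$$
\begin{gathered}
0<p_1<1<p_2,\qquad\mu_1p_1+\mu_2p_2=1,\\
0<g_1<2t,\qquad g_2>0,\qquad2p_1<g_1+g_2<2p_2.
\end{gathered} \tag{4.1}
$$

Define $V>0$ and $\xi\in(-1,1)$ by

$$
V=\mu_1(1-p_1)^2+\mu_2(p_2-1)^2,\qquad1-\xi=\frac{g_2(2-g_1)}{g_1+g_2}.
$$

Fix a positive integer $m_0$ such that $m_0\mu_1$ is an integer. The instance consists of $m_0\mu_j$ copies of $p_jv_1$ for $j=1,2$, and $K$ copies of each ring point $\xi v_1\pm\sqrt{1-\xi^2}\,v_l$, $l=2,\dots,n$. The pseudoranges are $d_i=(1-t)(\|a_i\|-p_1)$. For $t=1$ this is a circle fitting problem.

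**Lemma 4.1.** *For large $K$, the origin is a nondegenerate local minimizer of this instance, with $M^2=m_0V$ and $\alpha=tM$. Moreover,*

$$
\lim_{K\to\infty}\frac{L^2}{M^2}=1+\frac{(1-\xi)^2}{V}, \tag{4.2}
$$

$$
\frac{f^*}{f(0)}\le\frac{\mu_1\big(g_1-2p_1-t(1-p_1)\big)^2+\mu_2\big(g_2-t(p_2-1)\big)^2}{t^2V}. \tag{4.3}
$$

*Proof.* We have $\bar\rho(0)=1$ and $r(0)=1-(1-t)(1-p_1)>0$. The vector $b=P\rho(0)$ equals $p_j-1$ on cluster $j$ and vanishes on the ring. Also $e(0)=tb$ and $Pd=(1-t)b$, which gives the values of $M$ and $\alpha$. Both clusters have $u_i=v_1$, and their residuals sum to zero, so $\nabla f(0)=0$.

Put $\nu=2K(n-1)m_0/m$. By symmetry, the matrices $\frac12\nabla^2f(0)$ and $A^TPA$ are diagonal. By (2.2), the former has first entry $\nu(1-\xi)^2$ and remaining entries

$$
2K(1-\xi^2)+tm_0\sum_{j=1}^2\mu_j\frac{p_j-1}{p_j}.
$$

It is therefore positive definite for large $K$. The latter has first entry $m_0V+\nu(1-\xi)^2$ and remaining entries $2K(1-\xi^2)$. Since $\nu\to m_0$, (4.2) follows.

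Now let $y=hv_1$ with $h=(g_1+g_2)/2\in(p_1,p_2)$. Its distance $R$ from the ring points satisfies

$$
R^2=(1-h)^2+2h(1-\xi)=(1-h)^2+g_2(2-g_1),
$$

so $R=1+(g_2-g_1)/2>1-t$. The bias $R-(1-t)(1-p_1)$ is thus positive. With this bias, the residuals at $y$ are zero on the ring, $g_1-2p_1-t(1-p_1)$ on the first cluster, and $t(p_2-1)-g_2$ on the second. This proves (4.3). ∎

**Lemma 4.2.** *Let $n\ge2$, $t\in(0,1]$, and $|\zeta|<1$. There is a sequence of instances with nondegenerate local minimizers $x$ such that $\alpha=tM>0$ and*

$$
L^2/M^2\to F(1-t+t\zeta),\qquad\limsup f^*/f(x)\le|\zeta|^2 .
$$

*Proof.* The right-hand sides of (4.2) and (4.3) are continuous in the parameters. By approximation, we may therefore evaluate them at real $\mu_1,\mu_2>0$ and at $p_1=0$, provided the other conditions in (4.1) hold.

By conjugation, assume $\operatorname{Im}\zeta\ge0$. Let $\zeta_t=1-t+t\zeta$, so that $|\zeta_t|<1$, and write

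$$
1-\zeta_t=\ell\exp(-\mathrm i\theta),\qquad1+\zeta_t=\ell'\exp(\mathrm i\chi),\qquad\theta,\chi\in[0,\pi/2).
$$

Then

$$
\ell\ell'\exp(\mathrm i(\theta+\chi))=(1+\zeta_t)(1-\bar\zeta_t)=1-|\zeta_t|^2+2\mathrm i\operatorname{Im}\zeta_t, \tag{4.4}
$$

so $\theta+\chi<\pi/2$. Let $\omega=\frac\pi4+\frac{\chi-\theta}2$, which satisfies $0<\omega\le\omega+\theta<\pi/2$. Take

$$
\mu_1=\sin^2\omega,\qquad\mu_2=\cos^2\omega,\qquad p_1=0,\qquad p_2=\frac1{\cos^2\omega},
$$

$$
g_1=\frac{\ell\cos(\omega+\theta)}{\cos\omega},\qquad g_2=\frac{\ell\tan\omega\,\sin(\omega+\theta)}{\cos\omega}.
$$

Then $V=p_2-1=\tan^2\omega$. The required conditions hold, since $0<g_1\le\ell=t|1-\zeta|<2t$ and $g_1+g_2=p_2\ell\cos\theta<2p_2$.

The numerator in (4.3) equals

$$
V\big[(\ell\cos(\omega+\theta)-t\cos\omega)^2+(\ell\sin(\omega+\theta)-t\sin\omega)^2\big]=V|\ell\exp(\mathrm i\theta)-t|^2=Vt^2|\zeta|^2,
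$$

so the right-hand side of (4.3) is $|\zeta|^2$.

For (4.2), taking the real part of $(1+\zeta_t)\exp(-\mathrm i\omega)$ gives $2\cos\omega-\ell\cos(\omega+\theta)=\ell'\cos(\omega-\chi)$. Using $2\omega+\theta-\chi=\pi/2$ and then (4.4), we get

$$
\frac{1-\xi}{\sqrt V}=\frac{\ell'\sin(\omega+\theta)\cos(\omega-\chi)}{\cos\theta}
=\frac{\ell\ell'\,(1+\sin(\theta+\chi))}{2\ell\cos\theta}
=\frac{|1-\zeta_t^2|+2\operatorname{Im}\zeta_t}{2(1-\operatorname{Re}\zeta_t)}.
$$

So the right-hand side of (4.2) is $F(\zeta_t)$. ∎

### 4.2. Optimality of the constants.

**Theorem 4.3.** *Fix $n\ge2$. Below, $x$ denotes a nondegenerate local minimizer with $f(x)>0$.*

(a) (Exact data.) *For every $t\in(0,1]$ there is a sequence of instances and points $x$ with $f^*=0$, $\alpha=tM$, and $L^2/(M^2+N^2)\to1$.*

(b) (Circle fitting.) *For every $\varphi\in[0,1)$, the supremum of $f_{\rm liminf}/f(x)$ over all instances of $({\rm CF_{ls}})$ and all $x$ with $f^*\le\varphi^2f(x)$ equals $\Lambda(\varphi)$. The constants $\frac45$ and $4$ in Corollary 3.4 are best possible.*

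(c) (Small residuals.) *For every $\varphi\in(0,1)$ there is a sequence of instances and points $x$ with $\alpha/D\to0$ along which both $\sqrt{f^*/f(x)}$ and the fraction in (3.3) tend to $\varphi$.*

*Proof.* (a) In Lemma 4.1 take $\mu_1=\mu_2=\frac12$, $p_2=2-p_1$, $g_2=t(1-p_1)$, and $g_1=g_2+2p_1$. For small $p_1>0$, conditions (4.1) hold and (4.3) gives $f^*=0$. As $p_1\to0$, the right-hand side of (4.2) tends to $1+(1-t/2)^2=(M^2+N^2)/M^2$.

(b) The supremum is at most $\Lambda(\varphi)$ by Theorem 3.5. For $\varphi=0$, equality follows from (a) with $t=1$, and this shows that $\frac45$ is optimal. For $\varphi>0$, apply Lemma 4.2 with $t=1$ and any $|\zeta|<\varphi$, and use the continuity of $F$.

Next let $\zeta^\varphi=\varphi^2+\mathrm i\varphi\sqrt{1-\varphi^2}$, which has modulus $\varphi$. Since $|1-\zeta^2|\ge2|\operatorname{Im}\zeta|$ for all $\zeta$, we have $F(\zeta^\varphi)\ge4\varphi^2/(1-\varphi^2)$. Along the sequence given by Lemma 4.2 for $t=1$ and $\zeta^\varphi$,

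$$
\liminf\frac{(f(x)-f^*)f_{\rm liminf}}{f(x)^2}\ge(1-\varphi^2)F(\zeta^\varphi)\ge4\varphi^2 .
$$

Letting $\varphi\to1$ shows that $4$ is optimal.

(c) Apply Lemma 4.2 to $\zeta^\varphi$ and let $t\to0$. Since $|1-\zeta^\varphi|=\sqrt{1-\varphi^2}$,

$$
F(1-t+t\zeta^\varphi)\to1+\frac{(1+\varphi)^2}{1-\varphi^2}=\frac2{1-\varphi}.
$$

A diagonal sequence therefore has $\alpha/D\to0$, $\ 2D^2/L^2\to1-\varphi$, and $\limsup f^*/f(x)\le\varphi^2$. The fraction in (3.3) then tends to $\varphi$, and Theorem 3.2 supplies the matching lower limit for $f^*/f(x)$. ∎

Letting $t\to0$ in (a) gives exact pseudoranges with $L/D\to\sqrt2$ and nonglobal local minimizers with $f(x)/L^2\to0$. So the constant $\sqrt2$ in Corollary 3.3 cannot be lowered while keeping a uniform gap. By (2.1), we also have $f(x)/f_{\rm liminf}\to0$ along this sequence. Thus no fixed fraction of $f_{\rm liminf}$ excludes spurious local minimizers of $({\rm GPS_{ls}})$.

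## 5. Global convergence of the fixed point method.

The fixed point method of [2] can be written as

$$
x_{k+1}=T(x_k),\qquad T(x)=x-\frac1{2m}\nabla f(x)\quad(x\notin\mathcal A). \tag{5.1}
$$

It is related to the method of [3] and, for circles, to Landau's iteration [10]. By [2, Theorem 5.1], if $f(x_0)<\min\{f(a_1),\dots,f(a_m),f_{\rm liminf}\}$, then the values are nonincreasing, the iterates are bounded, and every limit point lies outside $\mathcal A$ and has zero gradient.

For points on a circle, Corollary 3.4(a) shows that replacing $f_{\rm liminf}$ by $\frac45f_{\rm liminf}$ in this hypothesis forces convergence to the center. For noisy data, section 3 gives only near-optimality. Exact optimality requires one more quantity.

### 5.1. A certificate of global optimality.

For a regular point $x$ let $q=\bar\rho(x)/\rho_{\min}(x)$. With $M=\alpha+D$ as before, define

$$
\Gamma(\alpha,q)=(L-M)(L-M-\alpha)-(q+2)\alpha M .
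$$

For circle fitting, $\Gamma(\alpha,q)=L^2-3\alpha L-q\alpha^2$. The next result is an inequality of the type introduced by Polyak [14], with a constant that can be computed at $x$.

**Theorem 5.1.** *Let $x$ be a regular point with $L>M$ and $\Gamma=\Gamma(\alpha,q)>0$. Then*

$$
f(x)-f^*\le\frac{\bar\rho(x)^2\,\|\nabla f(x)\|^2}{4\Gamma}. \tag{5.2}
$$

*If in addition $\nabla f(x)=0$, then $x$ is the unique global minimizer.*

*Proof.* Suppose that $y\ne x$ and $f(y)\le f(x)$. Put $e=e(x)$ and

$$
\varepsilon=\alpha^2-\|e(y)\|^2\ge f(x)-f(y)\ge0,\qquad X=\tfrac12S\|\Delta\|.
$$

By Lemma 2.1, $\|w\|\le2M$ and $X=\|c+w/2\|\ge L-M$.

We have $\|\Delta\|^2+\varepsilon=2e^T\Delta$. With $b$ as in Lemma 2.2, we also have $P\rho(x)+P\rho(y)=2b-\Delta$. Lemmas 2.1 and 2.2 therefore give

$$
\begin{aligned}
X^2+\frac{S^2\varepsilon}4&=\frac S2\,e^T(2c+w)\\
&=S\sum_ie_ib_i(\gamma_i+\delta_i)-\frac S2\sum_ie_i\delta_i\Delta_i-\frac S2\,\bar\rho(x)\,z^T\nabla f(x).
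\end{aligned} \tag{5.3}
$$

Substituting $\rho_i(y)=\rho_i(x)+h\delta_i$ in (2.4) yields

$$
\gamma_i+\delta_i=\frac{h(1-\delta_i^2)}{2\rho_i(x)}.
$$

This number lies in $[0,2]$ and is at most $h/(2\rho_{\min}(x))$. By (2.3), $0\le S(\gamma_i+\delta_i)\le q+2$. The Cauchy–Schwarz inequality now bounds the right-hand side of (5.3) by

$$
(q+2)\alpha M+\alpha X+\tfrac12S\bar\rho(x)\|\nabla f(x)\|.
$$

The hypotheses imply $L-M>\alpha$, so $X(X-\alpha)\ge(L-M)(L-M-\alpha)$. We conclude that

$$
\Gamma+\frac{S^2\varepsilon}{4}\le\frac S2\,\bar\rho(x)\|\nabla f(x)\|.
$$

If $\nabla f(x)=0$, this is impossible, so no such $y$ exists. In general the left-hand side is at least $S\sqrt{\Gamma\varepsilon}$. Hence $\varepsilon$ is at most the right-hand side of (5.2), and (5.2) follows since $y$ was arbitrary. ∎

For example, a stationary circle with $f(x)<f_{\rm liminf}/16$ is the unique best circle if no data point is closer to its center than a quarter of its radius.

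The dependence on $q$ cannot be removed. For circle fitting and $q\to\infty$, the certificate requires $f_{\rm liminf}/f(x)>(1+o(1))q$, and this is asymptotically optimal. To see it, fix $\sigma\in(0,1)$ and apply Lemma 4.1 with $t=1$, $\mu_1=\mu$ small, $p_1=\sigma\mu$, and $g_1=g_2=2\mu$. Then $q=1/(\sigma\mu)$ and

$$
V=\mu+(1-2\sigma)\mu^2+O(\mu^3),
$$

while the numerator in (4.3) is $\mu+(2\sigma-3)\mu^2+O(\mu^3)$. So the origin is not optimal for small $\mu$, although the right-hand side of (4.2) is $(\sigma+o(1))q$.

### 5.2. Convergence.

The next theorem uses a reference point $x^\circ$. Taking $x^\circ=x_0$ gives conditions that can be checked before the method is run.

**Theorem 5.2.** *Let $x^\circ\in\mathbb{R}^n$ and $\alpha_0\ge\sqrt{f(x_0)}$. Suppose that $s:=\alpha_0+\sqrt{f(x^\circ)}<L-D$, that*

$$
H:=\frac{s\,\bar\rho(x^\circ)}{L-D-s}<\min\{r(x^\circ),\rho_{\min}(x^\circ)\},
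$$

*and that*

$$
\Gamma_0:=\Gamma(\alpha_0,q_0)>0,\qquad\text{where } q_0=\frac{\bar\rho(x^\circ)+H}{\rho_{\min}(x^\circ)-H}.
$$

*Then $({\rm GPS_{ls}})$ has a unique global minimizer, the iterates (5.1) are well defined and converge to it, and*

$$
f(x_k)-f^*\le\Big(1-\frac{\Gamma_0}{m(\bar\rho(x^\circ)+H)^2}\Big)^k\,(f(x_0)-f^*).
$$

*Proof.* Let $\Omega=\{y:f(y)\le\alpha_0^2\}$. For $y\in\Omega$ with $y\neq x^\circ$, apply Lemma 2.1 and (2.3) to the pair $x^\circ,y$:

$$
2L\le Ss+s+2D\le2s+2D+\frac{2s\bar\rho(x^\circ)}{h}.
$$

Thus $h\le H$. It follows that $\Omega$ is compact and consists of regular points with $\bar\rho\le\bar\rho(x^\circ)+H$, $\ q\le q_0$, and $M<L$. On the range $M<L$, the function

$$
\Gamma(\alpha,q)=(L-M)^2-\alpha\big(L+(q+1)M\big)
$$

is nonincreasing in both arguments. Hence Theorem 5.1 applies throughout $\Omega$ with $\Gamma\ge\Gamma_0$. A global minimizer exists in $\Omega$. It is stationary, and therefore unique.

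By [2, (A.1) and Lemma A.1], for $y\notin\mathcal A$ the function $f$ is majorized by a quadratic with Hessian $2mI$ that equals $f$ at $y$ and is minimized at $T(y)$. Together with (5.2), this gives for $y\in\Omega$

$$
f(T(y))\le f(y)-\frac{\|\nabla f(y)\|^2}{4m}\le f(y)-\frac{\Gamma_0}{m(\bar\rho(x^\circ)+H)^2}\,(f(y)-f^*).
$$

So the iterates stay in $\Omega$ and the stated rate holds. Compactness and uniqueness give the convergence of $x_k$. ∎

### 5.3. Initialization by squared least squares.

For circle fitting, the squared least squares solution $x_{\rm sls}$ is Kåsa's fit [9]. By [2, section 3.5], it is the $x$-part of the solution of the linear problem

$$
\min_{x,R}\sum_i\big(\|a_i\|^2-2a_i^Tx+R\big)^2.
$$

It was found empirically in [2] to be a good starting point. We can now prove this under a deterministic condition.

**Theorem 5.3.** *Let $d=0$. Suppose that some $x^\circ$, with radius $r^\circ=r(x^\circ)$, satisfies*

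$$
f(x^\circ)\le\frac{f_{\rm liminf}}{225},\qquad\big|\,\|x^\circ-a_i\|-r^\circ\big|\le\frac{r^\circ}2\quad(i=1,\dots,m).
$$

*Then the iterates (5.1) with $x_0=x_{\rm sls}$ converge to the unique global minimizer of $({\rm CF_{ls}})$, and*

$$
f(x_k)-f^*\le\Big(1-\frac{f_{\rm liminf}}{7m(r^\circ)^2}\Big)^k\,(f(x_{\rm sls})-f^*).
$$

*Proof.* Let $\eta=\sqrt{f(x^\circ)}\le L/15$. We first show that $\sqrt{f(x_{\rm sls})}\le L/6$. This is clear if $x_{\rm sls}=x^\circ$. Otherwise, use the notation of section 2.1 for the pair $x^\circ,x_{\rm sls}$.

Let $\rho^2$ denote the componentwise square of $\rho$. Eliminating $R$ shows that $x_{\rm sls}$ minimizes over $y$ the norm of

$$
P\rho^2(y)=P\rho^2(x^\circ)-2PA(y-x^\circ).
$$

So $2hc$ is the orthogonal projection of $P\rho^2(x^\circ)$ onto the range of $PA$. Since $\rho_i(x^\circ)+r^\circ\le\frac52r^\circ$,

$$
2h\|c\|\le\|\rho^2(x^\circ)-(r^\circ)^2\mathbf 1\|\le\tfrac52r^\circ\eta .
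$$

As $\|c\|\ge L$, this gives $h\le r^\circ/12$.

Lemma 2.1 gives $S\|\Delta\|\le2\|c\|+2\eta+\|\Delta\|$. Moreover, $(S-1)h\ge2r^\circ-2h\ge\frac{11}6r^\circ$. Therefore

$$
\tfrac{11}6r^\circ\|\Delta\|\le2h\|c\|+2h\eta\le\tfrac83r^\circ\eta ,
$$

and $\sqrt{f(x_{\rm sls})}\le\eta+\|\Delta\|\le\frac{27}{11}\eta<L/6$.

Now apply Theorem 5.2 with $\alpha_0=L/6$. We have $s\le7L/30$, so $H\le7r^\circ/23<r^\circ/3$. Since $\rho_{\min}(x^\circ)\ge r^\circ/2$, it follows that $q_0\le8$ and

$$
\Gamma_0\ge\Big(1-\frac12-\frac8{36}\Big)L^2=\frac5{18}L^2 .
$$

Finally, $\Gamma_0/(r^\circ+H)^2\ge\frac5{32}L^2/(r^\circ)^2$, and $\frac5{32}>\frac17$. ∎

The method does not need to know $x^\circ$. Each iteration costs $O(mn)$ operations, and the rate is governed by the condition number $m(r^\circ)^2/f_{\rm liminf}$, which is large for short arcs.

## 6. Concluding remarks.

The orthogonal regression value, which enters [2] through the question of attainment, also limits how bad a stationary circle can be. Theorems 3.5 and 4.3 determine this limit exactly in every dimension $n\ge2$. For exact data, spurious stationary values can come arbitrarily close to $\frac45f_{\rm liminf}$ but cannot lie below it.

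For pseudoranges, we have shown that (3.3) is sharp for exact data and in the limit of small residuals. We have not determined the exact trade-off in the remaining cases with $D>0$, and our bounds do not cover points where the constraint $r\ge0$ is active. The constants in Theorem 5.3 were not optimized. That theorem gives an efficient global method, as asked for in [2], only for well-conditioned data satisfying its hypotheses.

## REFERENCES

[1] H. Abdul-Rahman and N. Chernov, *Fast and numerically stable circle fit*, arXiv:1505.03795.

[2] A. Beck and D. Pan, *On the solution of the GPS localization and circle fitting problems*, SIAM J. Optim., 22 (2012), pp. 108–134.

[3] A. Beck, M. Teboulle, and Z. Chikishev, *Iterative minimization schemes for solving the single source localization problem*, SIAM J. Optim., 19 (2008), pp. 1397–1416.

[4] M. Boutin and G. Kemper, *Global positioning: The uniqueness question and a new solution method*, arXiv:2310.09261.

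[5] N. Chernov, *Circular and Linear Regression: Fitting Circles and Lines by Least Squares*, Chapman & Hall/CRC, 2010.

[6] N. Chernov and C. Lesort, *Least squares fitting of circles and lines*, arXiv:cs/0301001; see also J. Math. Imaging Vision, 23 (2005).

[7] F. Dümbgen, C. Holmes, and T. D. Barfoot, *Safe and smooth: Certified continuous-time range-only localization*, arXiv:2209.04266.

[8] S. Har-Peled, *How to get close to the median shape*, Comput. Geom., 36 (2007); arXiv:2601.12529.

[9] I. Kåsa, *A circle fitting procedure and its error analysis*, IEEE Trans. Instrum. Meas., 25 (1976), pp. 8–14.

[10] U. M. Landau, *Estimation of a circular arc center and its radius*, Comput. Vis. Graph. Image Process., 38 (1987), pp. 317–326.

[11] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, *Single-source localization as an eigenvalue problem*, arXiv:2502.18135.

[12] H. Liu, Y.-M. Pun, and A. M.-C. So, *Local strong convexity of maximum-likelihood TDOA-based source localization and its algorithmic implications*, in Proceedings of IEEE CAMSAP, 2017.

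[13] Y. Nievergelt, *Perturbation analysis for circles, spheres, and generalized hyperspheres fitted to data by geometric total least-squares*, Math. Comp., 73 (2004), pp. 169–180.

[14] B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. Math. Phys., 3 (1963), pp. 864–878.

[15] Y.-M. Pun and A. M.-C. So, *Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements*, arXiv:2112.11045.

[16] Y.-M. Pun and A. M.-C. So, *Global strong convexity and characterization of critical points of time-of-arrival-based source localization*, Comput. Geom., 119 (2024).
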